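# Hidden Bias in Langevin Dynamics with Deferred Acceptance Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Garriga-Alonso and Fortuin (2021) propose to monitor a stochastic gradient sampler by computing its Metropolis-Hastings acceptance probability once per cycle of many steps. We determine how much bias this monitor can miss when no rejection is performed. On a Gaussian target, two alternating minibatches can bring both the acceptance probability and the total variation bias arbitrarily close to one. At step size $h$, arbitrarily long cycles that mix can have bias near $1/2$ and rejection rate $O(h\log(1/h))$. This is optimal up to the logarithm: on every log-concave target, in any dimension and with arbitrary gradient estimates, a cycle that mixes has rejection rate at least of order $h$ times its bias. Without mixing, the rejection rate certifies nothing, but the mean log acceptance probability does, at the sharp threshold $h^2$.

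## 1 Introduction

Stochastic gradient samplers such as SGLD (Welling and Teh, 2011) are biased, and convergence diagnostics do not reveal the bias. It can be bounded in advance under assumptions on the target and the gradient noise (e.g. Paulin and Whalley, 2026), but the constants involved are rarely known.

Garriga-Alonso and Fortuin (2021) suggest a measurement instead. They run gradient-guided Monte Carlo (GGMC; Horowitz, 1991) with minibatches and, following Zhang et al. (2020), defer the acceptance probability to the end of a long cycle. Using it to reject gives an exact sampler, a fact our results leave intact. They also recommend it as a monitor, and their experiments use it in this way. This raises the question of how high the acceptance probability must be before the uncorrected samples can be trusted.

The closest guarantee we know is that of Robnik et al. (2026). They bound the bias by the variance of the one-step energy error, for Gaussian targets and exact gradients. Earlier, Bussi and Parrinello (2007) used this error as a diagnostic, and Sivak et al. (2013) related it to the bias through a near-equilibrium approximation. None of these results covers minibatches or guarantees anything about a deferred test.

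This paper makes three contributions.

- We construct unbiased, time-symmetric stochastic gradients that fool the monitor on a standard Gaussian. A constant bias can hide behind a rejection rate of $O(h\log(1/h))$, however long the cycle (Sec. 3).
- We prove that a cycle that mixes cannot hide a constant bias behind a rejection rate of $o(h)$. The bound assumes no smoothness and nothing about the gradients (Sec. 4).
- We remove the mixing assumption by monitoring the logarithm of the acceptance probability, with optimal dependence on step size and momentum (Sec. 5).

A monitored rejection rate should therefore be compared with the step size, measured in posterior standard deviations. No fixed threshold, such as 99% acceptance, is safe.

## 2 Background: monitoring GGMC

The target is $\pi\propto e^{-U}$, with $U:\mathbb R^d\to\mathbb R$. Its Poincaré constant $\sigma^2$ is the least number such that $\operatorname{Var}_\pi u\le\sigma^2\mathbb E_\pi|\nabla u|^2$ for all Lipschitz $u$. For a Gaussian, $\sigma$ is the largest standard deviation. Write $\mathcal N=N(0,I)$, $\Pi=\pi\otimes\mathcal N$ and $z=(\theta,m)$. After rescaling, the temperature is one and the mass matrix is the identity. The symbols $\lesssim$ and $\asymp$ hide universal constants.

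With step size $h>0$, momentum parameter $a\in[0,1)$ and independent $\xi_k,\xi_k'\sim\mathcal N$, one step is

$$
\begin{aligned}
m_{k+1/4}&=\sqrt a\,m_k+\sqrt{1-a}\,\xi_k &&\text{(O)}\\
m_{k+1/2}&=m_{k+1/4}-\tfrac h2 g_k(\theta_k)&&\text{(B)}\\
\theta_{k+1}&=\theta_k+h\,m_{k+1/2}&&\text{(A)}\\
m_{k+3/4}&=m_{k+1/2}-\tfrac h2 g_k'(\theta_{k+1})&&\text{(B)}\\
m_{k+1}&=\sqrt a\,m_{k+3/4}+\sqrt{1-a}\,\xi_k'.&&\text{(O)}
\end{aligned}
$$

A *cycle* consists of $N$ steps. Its gradient estimates $(g_0,g_0',\dots,g_{N-1},g_{N-1}')$ are random measurable vector fields. They are drawn afresh for each cycle, independently of the state and the Gaussian noise. They are *unbiased* if each has mean $\nabla U$ at every point, and *time-symmetric* if the list has the same law as its reverse. The monitor reports $\alpha=\min(1,e^w)$, where

$$
w=U(\theta_0)-U(\theta_N)+\frac12\sum_{k<N}\big(|m_{k+1/4}|^2-|m_{k+3/4}|^2\big).\tag{1}
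$$

**The backward chain.** Fix the fields, and run a cycle backwards by keeping the O steps and inverting each BAB map. The O steps are reversible for $\Pi$. Each BAB map is a composition of shears, hence a volume-preserving bijection. This gives the standard identity (Crooks, 1998)

$$
\text{backward path law from }z_N\sim\Pi\;=\;e^w\times\big(\text{forward path law from }z_0\sim\Pi\big).\tag{2}
$$

**SGLD.** When $a=0$, the incoming momentum is irrelevant. Describe a step by the maps $T=\mathrm{id}-h^2g/2$ and $T'=\mathrm{id}-h^2g'/2$. It draws $\theta'\sim N(T(\theta),h^2I)$ and adds to $w$ the term

$$
\log\frac{\pi(\theta')\,N(\theta;T'(\theta'),h^2I)}{\pi(\theta)\,N(\theta';T(\theta),h^2I)}.\tag{3}
$$

**What we measure.** The kernel $P$ of an uncorrected cycle has a positive density, so it has at most one stationary law $\mu$. When $\mu$ exists, let $\mu_\theta$ be its position marginal, and define

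$$
b=\mathrm{TV}(\mu_\theta,\pi),\qquad r=\mathbb E_\mu(1-\alpha),\qquad \beta=\mu\{z:\mathrm{TV}(P(z,\cdot),\mu)>1/4\}.
$$

These are the *bias*, the *rejection rate*, and the fraction of starting points from which one cycle fails to mix.

## 3 High acceptance probability does not imply low bias

Our first example uses two minibatches in alternation, with one gradient evaluation per step.

**Theorem 1.** *Let $\pi=N(0,1)$ and $\varepsilon>0$. There is a smooth bounded function $v$ such that the following holds for every friction $\gamma>0$, every cycle duration $t>0$, and all large even $N$. Take $h=t/N$, $a=e^{-\gamma h}$, a uniformly random sign $s_0$, and*

$$
g_k(\theta)=\theta+2s_0(-1)^kv(\theta)/h,\qquad g_k'=g_{k+1}.
$$

*These fields are unbiased and time-symmetric, $\mu$ exists, $r\le\mathbb E_\mu|w|\le\varepsilon$, and $b\ge1-\varepsilon$.*

The proof is in Appendix A. As in the pendulum of Kapitza (1951), the oscillating force creates an effective potential, here $v^2/2$. We shape it into a wall that blocks most of the target. Each collision with the wall causes an energy error, which the rebound undoes before the deferred test is computed. The minibatch losses in this example depend on $h$ and are not convex.

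The second example is more artificial, but gives nearly the smallest possible rejection rate. Its cycle adds noise and then removes it, as in a diffusion model (Sohl-Dickstein et al., 2015). Hill (2026) uses such round trips as Metropolis-Hastings proposals.

**Theorem 2.** *Let $\pi=N(0,1)$ and $a=0$. For all small $h$ and every even $N\ge8h^{-2}\log(1/h)$, there are unbiased, time-symmetric fields such that $\mu$ exists and*

$$
\beta=0,\qquad r\lesssim h\log(1/h),\qquad b\ge\tfrac12-O(h\log(1/h)),
$$

*uniformly in $N$.*

**Proof.** Put $\rho=\sqrt{1-h^2}$, $n=N/2$ and $\eta=h\log(1/h)$, so that $\rho^n\le h^2$. Let $X_0$ have law $\pi$ conditioned to be positive, and let $X_{k+1}=\rho X_k+h\xi_k$. With $\Phi$ the normal distribution function, $X_k$ has law $f_k\pi$ for $k\ge1$, where

$$
f_k(x)=2\Phi(x/s_k),\qquad s_k^2=\rho^{-2k}-1.
$$

Let $D_k(y)=\mathbb E[X_k\mid X_{k+1}=y]$. Write $\mathbb P$ for the law of $(X_1,\dots,X_{n+1})$. Define $\mathbb Q$ by drawing $x_{n+1}\sim\pi$ and then $x_k\sim N(D_k(x_{k+1}),h^2)$ for $k=n,\dots,1$. We first show that

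$$
\mathrm{TV}(\mathbb P,\mathbb Q)\lesssim\eta.\tag{4}
$$

The function $\psi_k=\log f_k$ is concave, with $|\psi_k''|\le s_k^{-2}$. Given $X_{k+1}=y$, the density of $X_k$ is proportional to $N(x;\rho y,h^2)e^{\psi_k(x)}$. By the Gaussian log-Sobolev inequality and then the Brascamp-Lieb inequality, its KL divergence from $N(D_k(y),h^2)$ is at most

$$
\tfrac{h^2}2\operatorname{Var}(\psi_k'(X_k)\mid X_{k+1}=y)\le\tfrac{h^4}2\,\mathbb E[\psi_k''(X_k)^2\mid X_{k+1}=y].
$$

Couple the two backward chains block by block, using Pinsker's inequality. Their initial laws differ by $O(1/s_{n+1})=O(h^2)$. The block $k\ge h^{-2}$ has divergence at most $\sum h^4s_k^{-4}\lesssim h^2$, so it costs $O(h)$.

Split the remaining indices into $O(\log(1/h))$ blocks $K\le k<K'$, with $K'\le2K$. In such a block $s_k\asymp s:=h\sqrt K$. Let $Z$ be the divergence of the block given $X_{K'}$, and put $\omega=1+X_{K'}^2/s^2$. We have $\mathbb E[\omega\mid X_k]\le2+X_k^2/s^2$, and $[(\log\Phi)''(u)]^2\,\Phi(u)(1+u^2)$ is integrable. Therefore $\mathbb E[Z\omega]\lesssim Kh^4s^{-3}=h^2/s$. The density of $X_{K'}$ is bounded, so $\mathbb E[1/\omega]\lesssim s$. Cauchy-Schwarz gives $\mathbb E\sqrt Z\lesssim h$, and (4) follows.

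We now define the cycle.

1. For $k=1,\dots,n$, the $k$th step uses $T(x)=\rho x$ and $T'=D_k$. In the first step only, set $T(x)=0$ when $|x|>1/h$.
2. The second half mirrors the first, with $T$ and $T'$ exchanged.
3. With probability $h$ per cycle, replace every field $g$ by $\nabla U-\frac{1-h}h(g-\nabla U)$.

The third rule makes the fields unbiased. It changes the law of a cycle by at most $h$ in total variation, so we may otherwise ignore it.

From any start, $\theta_n$ is within $O(h)$ of $\pi$ in total variation. By (4), the reversed second half $\tilde x=(\theta_N,\dots,\theta_n)$ is then within $O(\eta)$ of $\mathbb P$. Thus every $P(z,\cdot)$ is within $O(\eta)$ of $f_1\pi\otimes\mathcal N$. For small $h$, the kernel $P$ is a contraction in total variation, so $\mu$ exists and $\beta=0$. Since $\mathbb P(X_1<0)\lesssim h$, the bound on $b$ follows.

At stationarity, the first half $x=(\theta_0,\dots,\theta_n)$ is also within $O(\eta)$ of $\mathbb P$. Outside an event of probability $O(\eta)$, equation (3) gives

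$$
w=W(x)-W(\tilde x),\qquad W(x)=\log\frac{d\mathbb Q}{d\mathbb P}(x)+\log\Phi(x_1/s_1).
$$

The inequality $\min(1,|\log u|)\le2|u-1|$ and (4) control the first term of $W$. The second has mean absolute value $O(h)$ under $\mathbb P$. Hence $r\le\mathbb E\min(1,|w|)\lesssim\eta$. ∎

## 4 The rejection rate is at least the bias times the step size

Both examples confine the sampler to part of the space, where its density is nearly proportional to the target. For a cycle that mixes, we will see that this is the only way to fool the monitor. Gaussian noise then blurs the boundary of that region, and log-concavity forces the blurred layer to carry mass.

**Theorem 3.** *Let $U$ be convex. For any $d,h,a,N$ and any fields for which $\mu$ exists,*

$$
b\lesssim\frac{1+\sigma/h}{1-a}\,(r+\beta).
$$

For fixed $a$, $h\le\sigma$ and $\beta=0$, this says that $r$ is at least of order $bh/\sigma$. So Theorem 2 is optimal up to its logarithm.

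The proof uses the following lemma, proved in Appendix B. It is related to the theorem of Eldan and Lee (2018) that, in Gaussian space, a smoothed density cannot concentrate near one large value. Write $\langle u\rangle=\min(u,|u-1|)$ for the distance from $u\ge0$ to $\{0,1\}$.

**Lemma 4.** *Let $U$ be convex, and let $f\pi$ be a mixture, of finite total mass, of Gaussians with covariance $\delta^2I$. Then $q=\int\min(f,1)\,d\pi$ satisfies*

$$
q(1-q)\lesssim(1+\sigma/\delta)\int\langle f\rangle\,d\pi.
$$

**Proof of Theorem 3.** Write $\mu=F\Pi$. Let $\Gamma(dz,dz')$ be the law of the endpoints of a cycle started from $\Pi$, weighted by $\alpha$. Since $\alpha\le1$ and $\alpha\le e^w$, equation (2) shows that both marginals of $\Gamma$ are at most $\Pi$. The measure $F(z)\Gamma$ has mass $1-r$, and its second marginal is at most $\mu$.

Choose $t>0$ and a set $A$ with $\{F>t\}\subseteq A\subseteq\{F\ge t\}$ and $\mu(A)=1/2$. Then

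$$
\begin{aligned}
\int1_A(z')(F(z)-t)\,d\Gamma&\ge\mu(A)-r-t\,\Pi(A)\\
&=\int(F-t)_+\,d\Pi-r\;\ge\;\int1_A(z)(F(z)-t)\,d\Gamma-r.
\end{aligned}
$$

Let $E$ be the event that exactly one endpoint lies in $A$. Rearranging gives $\mathbb E_\mu[\alpha\,|1-t/F(z_0)|\,1_E]\le r$, and hence

$$
\mathbb E_\mu\big[\min(1,|1-t/F(z_0)|)\,1_E\big]\le2r.
$$

Outside a set of starting points of mass $\beta$, the event $E$ has conditional probability at least $1/4$. Therefore

$$
\eta:=t\int\langle F/t\rangle\,d\Pi\le8r+\beta.\tag{5}
$$

We may assume $\eta\le1/2$, since otherwise the theorem is trivial.

Next we integrate out the momentum. Write $\mu_\theta=f\pi$, and set

$$
q(\theta)=\int\min(F/t,1)\,d\mathcal N,\qquad G(\theta)=\int\langle F/t\rangle\,d\mathcal N.
$$

The final O step makes $F(\theta,\cdot)\mathcal N$ a mixture of Gaussians with covariance $(1-a)I$. Lemma 4, applied with target $\mathcal N$, gives $q(1-q)\lesssim G/\sqrt{1-a}$. Also $0\le f/t-q\le G$. Thus $\langle f/t\rangle\lesssim G/\sqrt{1-a}$.

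The first O step of the last GGMC step makes $f\pi$ a mixture of Gaussians with covariance $h^2(1-a)I$. Applying Lemma 4 again, with $Q=\int\min(f/t,1)\,d\pi$, gives

$$
tQ(1-Q)\lesssim\frac{1+\sigma/h}{1-a}\,\eta.
$$

Here $tQ=1-\int(f-t)_+\,d\pi\ge1-\eta\ge1/2$. The probability measure proportional to $\min(f,t)\pi$ is within $\eta$ of $\mu_\theta$ and within $1-Q$ of $\pi$. So $b\le\eta+1-Q$, and (5) finishes the proof. ∎

Three short examples, all with $d=1$ and $a=0$, show the limits of this theorem.

**The factor $1/h$ cannot be improved.** Take $U=(|\theta|-3)_+^2$ and $N=1$. With $\zeta$ uniform on $[0,1)$, let $T(x)=(x+\zeta)\bmod1$ and $T'(x)=(x-\zeta)\bmod1$. The output is a uniform variable plus $h\xi_0$, independent of the input. So $\beta=0$, and $b\ge1/2$ for small $h$. By (3), $w=0$ whenever $\theta_0+h\xi_0\in[0,1)$ and $|\theta_0|,|\theta_1|\le3$. Hence $r\lesssim h$.

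**Mixing is needed.** Take $\pi=N(0,1)$, $N=1$, $h<1$ and $g=g'=\theta+L\zeta$. Here $\zeta$ is a random sign with probability $p$, and zero otherwise. The stationary position is a Gaussian variable plus $LS$, where $S$ is a geometric sum of independent copies of $\zeta$ and has no atoms. As $L\to\infty$, we get $|\theta_0|\to\infty$ in probability, so $b\to1$. When $\zeta=0$ we have $w=h^2(\theta_0^2-\theta_1^2)/8$, which is then positive with probability tending to one. Thus $\limsup r\le p$, for any $p>0$.

**Log-concavity is needed.** Take $\pi=pN(0,1)+(1-p)N(0,\tau^2)$ with $\tau\le1$. Each component satisfies $\mathbb E(u-u(0))^2\le\mathbb E u'^2$, by the Gaussian Poincaré inequality applied to the odd extensions of $u-u(0)$ from each half-line. So $\sigma\le1$. With $T=T'=\sqrt{1-h^2}\,\mathrm{id}$, we have $\mu_\theta=N(0,1)$, and $w$ is the change in $\log(d\pi/d\mu_\theta)$. As $\tau\to0$ and $N\to\infty$, we get $r+\beta\to0$ and $b\to1-p$.

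## 5 Log acceptance probabilities work without mixing

In the second example above, the rejection rate fails because it counts a catastrophic step as a single rejection. Taking logarithms repairs this. For the $j$th cycle, define

$$
R_j=\mathbb E\big[\min(w_j^2,|w_j|)-w_j\big]\le2\,\mathbb E\log(1/\alpha_j).
$$

**Theorem 5.** *Let $U$ be convex. For any $d,h,a,N$, any fields and any initial law $\mu_0$, the position laws $\nu_j$ after $j$ uncorrected cycles satisfy*

$$
\frac1J\sum_{j=1}^J\mathrm{TV}(\nu_j,\pi)^2\lesssim\frac{1+\sigma^2/h^2}{1-a}\left(\frac{\mathrm{KL}(\mu_0\|\Pi)}J+\frac1J\sum_{j=1}^JR_j\right).
$$

The proof is in Appendix C. The bound has the shape of the averaged guarantees of Balasubramanian et al. (2022). A monitored quantity replaces their smoothness, dimension and gradient-error terms.

**The prefactor is optimal.** Take $\pi=N(0,1)$, any $h\le1$ and any $a$. Let $\lambda_-<\lambda_+$ solve $\lambda(1-h^2\lambda/4)=1/4$. Use a cycle of four steps with $g=g'=\lambda\theta$, where $\lambda$ runs through $\lambda_-,\lambda_+,\lambda_+,\lambda_-$.

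In the coordinates $(\theta/2,m)$, the BAB map for $\lambda_-$ is a rotation $M$ through the angle $\arcsin(h/2)$. The map for $\lambda_+$ is $-M^{-1}$. Hence $\mu=N(0,4)\otimes\mathcal N$, $b>0.3$, and $w=\frac38(\theta_0^2-\theta_N^2)$. Put $D=\operatorname{diag}(1,a)$ and $\kappa=(1-a)h^2/4$. The stationary correlation of $\theta_0$ and $\theta_N$ is

$$
c=(MDM^{-1}DM^{-1}DM)_{11}=(1-\kappa)^2-a(1-a)\kappa(1-h^2/4)\ge1-3\kappa.
$$

So $\mathbb Ew=0$ and $R_j\le\mathbb Ew^2=9(1-c^2)\le14(1-a)h^2$. Starting from $\mu$ and letting $J\to\infty$, the two sides of Theorem 5 agree up to a constant.

## 6 Conclusion

A deferred acceptance probability near one does not show that an uncorrected sampler is accurate, even on a Gaussian target with unbiased gradients. On log-concave targets it becomes a certificate once it is compared with the step size. For fixed momentum, a rejection rate well below $h/\sigma$ suffices if the cycle mixes. Otherwise, a mean negative log acceptance probability well below $(h/\sigma)^2$ suffices. Neither order can be improved in general.

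These are worst-case statements about expectations, which in practice must be estimated from a finite run. They do not cover neural network posteriors. We leave open whether the logarithm in Theorem 2 is necessary, and the best dependence on $a$ in Theorem 3.

## Appendix A. Calculation for two alternating minibatches

We prove Theorem 1.

**The wall.** Choose $x_0$ with $\pi((-\infty,x_0])<\varepsilon/2$. Let $v$ be smooth and nondecreasing, zero on $(-\infty,x_0]$ and constant on $[x_0+\tau,\infty)$. Put $V=v^2/2$ and $\pi_V\propto e^{-V}\pi$. As $\tau\to0$ and $\sup v\to\infty$, dominated convergence shows that $\pi_V$ tends to $\pi$ conditioned on $(-\infty,x_0]$, and that $\mathbb E_{\pi_V}V\to0$. Fix $v$ so that

$$
\mathrm{TV}(\pi_V,\pi)>1-\varepsilon,\qquad 2\,\mathbb E_{\pi_V}V<\varepsilon.\tag{6}
$$

Write $s_k=s_0(-1)^k$, $u_k=m_{k+1/2}$, $v_k=v(\theta_k)$ and $\Delta_k=v_{k+1}-v_k$. Then

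$$
u_k=m_{k+1/4}-\tfrac h2\theta_k-s_kv_k,\qquad m_{k+3/4}-m_{k+1/4}=-\tfrac h2(\theta_k+\theta_{k+1})+s_k\Delta_k.\tag{7}
$$

Below, $O(\cdot)$ denotes a bound in every $L^q$ with $q<\infty$. Constants may depend on $q,v,\gamma,t$, but not on $h$ or $z_0$.

**Uniform moments.** Fix $z_0$ and put $Z=1+|z_0|$. Since $|\Delta_k|\le Ch|u_k|$, Gronwall's inequality gives $z_k=O(Z)$. It follows that $m_{k+1}-m_k=n_k+O(hZ)$, where $n_k\sim N(0,1-a^2)$ is independent of the past. As $v$ is bounded, summation by parts gives

$$
\sum_k\Delta_km_{k+1}=v_Nm_N-v_0m_0-\sum_kv_k(m_{k+1}-m_k)=O(Z).
$$

We have $m_{k+1}-u_k=O(1)+O(hZ)$, and $\Delta_k$ is both bounded and $O(hZ)$. So $\sum_k\Delta_ku_k=O(Z)$ too. Monotonicity of $v$ gives $\Delta_k^2\le Ch\,\Delta_ku_k$. By Cauchy-Schwarz, $\sum_k|\Delta_k|=O(\sqrt Z)$.

Treat the terms involving $v$ in (7) as a forcing of the linear chain with $v=0$. This gives

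$$
z_N=A_hz_0+O(\sqrt Z),\qquad A_h\to\exp\left(t\begin{pmatrix}0&1\\-1&-\gamma\end{pmatrix}\right).
$$

The limit has operator norm below one, because a damped oscillator strictly loses energy. For small $h$ we obtain $\mathbb E|z_N|^q\le c_q|z_0|^q+C_q$ with $c_q<1$. The chain is Feller, so $\mu$ exists and its moments are bounded uniformly in $h$.

**Averaging.** Now start from $\mu$. By Taylor expansion, $\Delta_k=hv'(\theta_k)(m_k-s_kv_k)+O(h^{3/2})$. Let $w^{(k)}$ be the contribution of step $k$ to (1). Up to errors $O(h^{3/2})$,

$$
\begin{aligned}
\theta_{k+1}-\theta_k&=hm_k-hs_kv_k,\\
m_{k+1}-m_k&=-h\big(\theta_k+V'(\theta_k)+\gamma m_k\big)+n_k+hs_kv'(\theta_k)m_k,\\
w^{(k)}&=hV'(\theta_k)m_k+hs_k\big(\theta_kv_k-v'(\theta_k)m_k^2\big).
\end{aligned}
$$

Since $z_{k+1}-z_k=O(\sqrt h)$, the terms containing $s_k$ cancel in consecutive pairs up to $O(h^{3/2})$. Their partial sums are therefore $O(\sqrt h)$. In particular,

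$$
w=V(\theta_N)-V(\theta_0)+O(\sqrt h).\tag{8}
$$

By Gronwall's inequality, the cycle also stays within $O(\sqrt h)$ of the Euler scheme for Langevin dynamics with friction $\gamma$ and potential $U+V$, whose drift is Lipschitz. Any weak limit of $\mu$ as $h\to0$ is thus invariant for this diffusion at time $t$. Its transition density is positive, by Girsanov's theorem, so the limit must be $\pi_V\otimes\mathcal N$. The function $V$ is bounded and continuous, and total variation is weakly lower semicontinuous. Theorem 1 now follows from (6) and (8). ∎

## Appendix B. Isoperimetry for Gaussian mixtures

Throughout, $U$ is convex. We say that $G\ge0$ *controls* $\phi$ if

$$
\phi(\theta)-\phi(\theta+u)\le G(\theta-u)+G(\theta)+G(\theta+u)\qquad\text{for all }\theta\text{ and }|u|\le\delta.
$$

Let $k_x(\theta)=N(\theta;c(x),\delta^2I)/\pi(\theta)$ and $f=\int k_x\,\nu(dx)$, for a finite nonzero measure $\nu$.

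**Lemma 6.** *Suppose that $\Delta\ge0$ satisfies*

$$
\min(1,|\log f(\theta)-\log f(\theta')|)\le\Delta(x,\theta)+\Delta(x,\theta')\qquad\text{for all }x,\theta,\theta'.\tag{9}
$$

*Put $G(\theta)=\int\Delta(x,\theta)k_x(\theta)\,\nu(dx)$. Then $30G$ controls $f$.*

**Proof.** Use subscripts $-,0,+$ for values at $\theta-u,\theta,\theta+u$, and assume $f_+<f_0$. Convexity of $U$ gives $k_-k_+\ge k_0^2/e$ for each $x$. Let $S=\{x:k_+\ge k_0/15\}$.

Suppose $\int_Sk_0\,d\nu\ge f_0/2$. Since $1-f_+/f_0\le\Delta_0+\Delta_+$, integrating against $k_0$ over $S$ gives $(f_0-f_+)/2\le G_0+15G_+$.

Otherwise, use that $k_-\ge15k_0/e$ outside $S$. This gives $f_-\ge15f_0/(2e)>ef_0$, so $\Delta_0+\Delta_-\ge1$ for every $x$. Integrating against $k_0$ outside $S$ gives $f_0/2\le G_0+G_-$. ∎

**Lemma 7.** *Let $\omega$ be a log-concave probability density on an interval, with standard deviation $\sigma_\omega$. If $G$ controls an integrable $\phi$, then*

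$$
\mathbb E_\omega|\phi-\mathbb E_\omega\phi|\lesssim(1+\sigma_\omega/\delta)\,\mathbb E_\omega G.
$$

**Proof.** Let $I(p)$ be the value of $\omega$ at its $p$-quantile. This function is concave, since its derivative is $(\log\omega)'$ at that quantile (Bobkov, 1996). Its supremum $M$ is at least $1/(\sqrt{12}\,\sigma_\omega)$.

Put $p(t)=1/(1+e^{-t})$, and let $s(t)$ be the $p(t)$-quantile. The map $s$ sends the logistic density $\lambda=p(1-p)$ to $\omega$, and $s'=p(1-p)/I(p)$. By concavity, $I(p)/p$ is nonincreasing, $I(p)/(1-p)$ is nondecreasing, and $I(p)\ge Mp(1-p)$. Hence $\log s'$ is 1-Lipschitz and $s'\le1/M$.

Set $\eta=\min(1/4,\delta M)$. For $|y|\le\eta$ we have $|s(t+y)-s(t)|\le\delta$. Since $e^\eta-1\le1-e^{-2\eta}$, the reflected point $2s(t)-s(t+y)$ equals $s(\tilde t)$ for some $\tilde t$ with $|\tilde t-t|\le2\eta$. Moreover, $|\partial\tilde t/\partial y|\ge e^{-3\eta}$. Writing $\tilde\phi=\phi\circ s$ and $\tilde G=G\circ s$, we have

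$$
(\tilde\phi(t)-\tilde\phi(t+y))_+\le\tilde G(\tilde t)+\tilde G(t)+\tilde G(t+y).
$$

Average over $y$ and integrate against $\lambda$, using that $\log\lambda$ is 1-Lipschitz. Exchanging $t$ and $t+y$ bounds the negative part in the same way. We obtain

$$
\int\Omega\lambda\lesssim\mathbb E_\omega G,\qquad\text{where }\Omega(t)=\frac1\eta\int_{-\eta}^\eta|\tilde\phi(t+y)-\tilde\phi(t)|\,dy.
$$

Let $\bar\phi$ be the convolution of $\tilde\phi$ with $(\eta-|y|)_+/\eta^2$. Then $|\bar\phi-\tilde\phi|\le\Omega$ and $|\bar\phi'|\le\Omega/\eta$. Since $\min(p,1-p)\le2\lambda$, Fubini's theorem gives $\int|\bar\phi-\bar\phi(0)|\lambda\le2\int|\bar\phi'|\lambda$. Thus $\mathbb E_\omega|\phi-\bar\phi(0)|\lesssim\eta^{-1}\mathbb E_\omega G$. Centring at the mean costs at most a factor of two. ∎

**Reduction to one dimension.** We use the Euclidean case of Theorems 1.2 and 1.5 of Klartag (2017). Let $\psi$ be integrable on $\mathbb R^d$, with $\int\psi=0$ and $\int|\theta||\psi|<\infty$. Then Lebesgue measure disintegrates along a partition into points and line segments, possibly unbounded. On almost every piece, $\psi$ has integral zero and the conditional measure is log-concave. Moreover, a single 1-Lipschitz function $u$ is an arclength parameter on almost every segment. For $d=1$, take the whole line as the only piece.

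Apply this to $\psi=(\phi-q)\pi$, where $q=\mathbb E_\pi\phi$, and multiply the conditional measures by the density of $\pi$. This writes $\pi=\mathbb E_I\pi_I$ as a mixture of log-concave laws on points and segments, each with $\mathbb E_{\pi_I}\phi=q$. Their standard deviations satisfy $\mathbb E_I\sigma_I^2\le\operatorname{Var}_\pi u\le\sigma^2$. If $G$ controls $\phi$, Lemma 7 gives

$$
\mathbb E_{\pi_I}|\phi-q|\lesssim(1+\sigma_I/\delta)\,\mathbb E_{\pi_I}G.\tag{10}
$$

**Proof of Lemma 4.** Take $\Delta=\min(1,|\log f|)$ in Lemma 6. Then $G\le2\langle f\rangle$, so $60\langle f\rangle$ controls $f$. It therefore also controls the bounded function $\phi=\min(f,1)$. By (10),

$$
q(1-q)=\operatorname{Var}_{\pi_I}\phi+\mathbb E_{\pi_I}[\phi(1-\phi)]\lesssim(1+\sigma_I/\delta)\,\mathbb E_{\pi_I}\langle f\rangle.
$$

Divide by $1+\sigma_I/\delta$, average over $I$, and apply Jensen's inequality. ∎

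**Lemma 8.** *If $\nu$ is a probability measure and a bounded $\Delta$ satisfies (9), then*

$$
\mathrm{TV}(f\pi,\pi)^2\lesssim(1+\sigma^2/\delta^2)\iint\Delta^2k_x\,d\nu\,d\pi.
$$

**Proof.** Suppose first that $c$ is bounded, so that the decomposition applies to $\phi=f$. Since $\mathbb E_{\pi_I}f=1$, Cauchy-Schwarz gives $(\mathbb E_{\pi_I}G)^2\le\iint\Delta^2k_x\,d\nu\,d\pi_I$. Insert this in (10), and apply Cauchy-Schwarz again when averaging over $I$.

In general, condition $\nu$ on $|c|\le L$, and call the resulting function $f_L$. It satisfies (9) with $\Delta+\min(1,|\log(f_L/f)|)$. Let $L\to\infty$ and use dominated convergence. ∎

## Appendix C. Cycles that need not mix

We prove Theorem 5, assuming its right side is finite. By convexity of $\mathrm{TV}^2$, we may condition on all the fields. Consider one cycle, with $z_0\sim F_0\Pi$ and $z_N\sim F_1\Pi$. Put $K_i=\mathrm{KL}(F_i\Pi\|\Pi)$ and $B=K_0-K_1+R$. It suffices to prove

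$$
\mathrm{TV}(\mathrm{law}(\theta_N),\pi)^2\lesssim(1+\sigma^2/h^2)\,\varepsilon^2,\qquad\text{where }\varepsilon^2=\frac{6B}{1-a},\tag{11}
$$

because the entropies telescope across cycles. We use the Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$, which satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

**The density ratio changes little along a cycle.** Put $D=\log F_1(z_N)-\log F_0(z_0)$. By (2), the forward path law has density $e^{-(D+w)}$ relative to the backward law started from $F_1\Pi$. So $\mathbb Ee^{D+w}\le1$. The negative parts of $D$ and $w$ are integrable when $K_0$ and $R$ are finite. Hence $D$ and $w$ are integrable, and $K_1$ is finite. The KL divergence between the two path laws is

$$
\mathcal E=-\mathbb E(D+w)=K_0-K_1-\mathbb Ew.
$$

Let $\varrho(y)=|y|+e^{-|y|}-1$. It satisfies

$$
\varrho(y)\le\min(y^2,\,|y|,\,e^y-1-y),\qquad\varrho(y+y')\le2\varrho(y)+2\varrho(y').
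$$

Thus $\mathcal E+\mathbb E\varrho(w)\le B$ and $\mathbb E\varrho(D+w)\le\mathcal E$. It follows that $\mathbb E\varrho(D)\le2B$.

**The momentum is nearly independent of this ratio.** Let $q_s(y)=\frac12e^{-|y-s|}$. Direct integration gives

$$
\mathrm{KL}(q_s\|q_t)=\varrho(s-t),\qquad H(q_s,q_t)\asymp\min(1,|s-t|).\tag{12}
$$

Attach a label $Y\sim q_{\log F_0(z_0)}$ to the forward path, and a label $Y\sim q_{\log F_1(z_N)}$ to the backward path. The labelled laws have divergence $\mathcal E+\mathbb E\varrho(D)\le3B$.

Consider any O step, from $(\theta,m)$ to $(\theta,m')$. Under the forward law, given $(Y,\theta)$, let $p$ and $p'$ be the densities of $m$ and $m'$ relative to $\mathcal N$. Let $(M,M')$ be a standard Gaussian pair with correlation $\sqrt a$. Under the backward law, $m$ given $(Y,\theta,m')$ is $N(\sqrt a\,m',(1-a)I)$. The chain rule for KL divergence therefore gives

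$$
3B\ge\mathbb E\big(\sqrt{p(M)}-\sqrt{p'(M')}\big)^2\ge(1-a)\,\mathbb E\operatorname{Var}_{\mathcal N}\sqrt{p'}\ge\frac{1-a}2\,\mathbb E H^2(p'\mathcal N,\mathcal N).
$$

The middle inequality uses that the maximal correlation of $(M,M')$ is $\sqrt a$. So, after every O step,

$$
H\big(\mathrm{law}(Y,\theta,m'),\ \mathrm{law}(Y,\theta)\otimes\mathcal N\big)\le\varepsilon.\tag{13}
$$

**The last step.** Write $x=\theta_{N-1}$ and $\xi=m_{N-3/4}$. Then $\theta_N=c(x)+h\xi$, where $c=\mathrm{id}-h^2g_{N-1}/2$. Let $\nu$ be the law of $x$, and let $f\pi$ be the law of $c(x)+h\xi$ when $(x,\xi)\sim\nu\otimes\mathcal N$. Applying (13) to the last two O steps gives

$$
H(\mathrm{law}(\theta_N),f\pi)\le\varepsilon,\qquad H(F_1\Pi,f\pi\otimes\mathcal N)\le2\varepsilon.\tag{14}
$$

Use $\min(1,|\log u|)\le4|\sqrt u-1|$ with $u=f(\theta_N)/F_1(z_N)$. Together with (12), (14) and $\mathbb E\varrho(D)\le2B$, this gives

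$$
\mathbb E\,H^2\big(q_{\log F_0(z_0)},\,q_{\log f(\theta_N)}\big)\lesssim\varepsilon^2.\tag{15}
$$

Let $p_x$ be the law of $Y$ given $x$, and compare four laws of $(x,\xi,Y)$:

1. $(x,\xi)\sim\nu\otimes\mathcal N$, with $Y\sim p_x$;
2. the forward law;
3. the forward law of $(x,\xi)$, with $Y\sim q_{\log f(c(x)+h\xi)}$;
4. $(x,\xi)\sim\nu\otimes\mathcal N$, with $Y\sim q_{\log f(c(x)+h\xi)}$.

By (13) and (15), consecutive laws are within Hellinger distance $O(\varepsilon)$. Comparing the first with the last, in the notation of Appendix B with $\delta=h$, we get

$$
\iint H^2(p_x,q_{\log f(\theta)})\,k_x(\theta)\,\nu(dx)\,\pi(d\theta)\lesssim\varepsilon^2.
$$

By (12) and the triangle inequality, a constant multiple of $H(p_x,q_{\log f(\theta)})$ satisfies (9). Lemma 8 and the first bound in (14) now give (11). ∎
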